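\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\lex}{lex}

\title{Universal Antisymmetry with $d-1$ Multi-Electron Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fermionic neural network learns some permutation-equivariant multi-electron functions and passes their values to a fixed antisymmetric readout. Pang, Yan and Lin proposed that one continuous function and an $O(N^2)$ pairwise product represent every ground state of $N$ electrons in $\R^d$. This is known to fail, and the later exact construction of Ye et al.\ learns $dN+1$ functions. We prove that $d-1$ \emph{continuous} complex-valued functions suffice for every $N$: a fixed polynomial, built from pairwise products of their values, exactly represents \emph{every} continuous antisymmetric function. For real targets and $d\ge3$, an explicit continuous readout achieves the same with equally many real components in $O(N\log N)$ operations. For large $N$, the number $d-1$ is \emph{optimal} among holomorphic readouts, even for ground states. For $d=3$ and every $N\geq4$, two complex-valued functions are optimal among all readouts.
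\end{abstract}

\section{Introduction}

Neural wavefunctions for variational Monte Carlo are usually assembled from two parts. An equivariant network assigns features to each electron, and a fixed readout turns the features into an antisymmetric number. In FermiNet \citep{pfau} the readout is a determinant, which takes $N$ multi-electron functions and $O(N^3)$ operations. One determinant can represent any antisymmetric function, but for $d\ge2$ the known constructions use discontinuous functions \citep{pfau,hutter}, which networks cannot approximate uniformly.

\citet{pang} aimed to remove all three drawbacks. Their main theorem states that a product of pairwise differences of a single continuous function represents any ground state, at cost $O(N^2)$. However, \citet{sortlet} showed by counting nodal cells that the statement does not hold. They also introduced the sortlet, an antisymmetrizer that costs $O(N\log N)$ per term.

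Exact continuous universality has since been obtained with larger models. \citet{chenlu} compose a learned odd function with polynomially many fixed antisymmetric ones. The closest result to ours is due to \citet{ye}, who combine $dN+1$ fixed pairwise products with $dN+1$ learned symmetric functions, at cost $O(N^2\log^2N)$ in fixed dimension. For uniform approximation, \citet{fu} uses two terms when $d=2$ and at most $dN+1$ when $d\ge3$. For $d\le3$, \citet{carleo} show that one or two fixed determinants with symmetric coefficients are dense in the Sobolev spaces $H^1$ and $H^2$. This is not an exact representation, because the common zeros of the determinants remain. These works leave open how few continuous multi-electron functions an exact Ansatz needs.

In this paper, we show that $d-1$ complex-valued functions are enough, independently of $N$, and we prove matching lower bounds. We give two readouts, compared with earlier work in Table~\ref{tab}. The first is a polynomial, and its universality follows from the Lefschetz hyperplane theorem. The second takes a majority vote among pairwise products of signs, and has an elementary proof. The lower bounds come from the theorems of Borsuk--Ulam and Andreotti--Frankel.

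\begin{table}[h]
\centering\small
\caption{Exact representation with continuous functions for $d=3$. The cost is that of the readout.}
\label{tab}
\medskip
\begin{tabular}{llll}
\toprule
Construction & Antisymmetric targets & Learned functions & Cost\\
\midrule
\citet{pang} & not all ground states & $1$ real & $O(N^2)$\\
\citet{ye} & all continuous & $3N+1$ & $O(N^2\log^2N)$\\
Theorem~\ref{thm:poly} (polynomial) & all continuous, complex & $2$ complex & $O(N^2\log^2N)$\\
Theorem~\ref{thm:vote} (vote) & all continuous, real & $2$ complex ($4$ real) & $O(N\log N)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminary}

Throughout, $d,N\ge2$ and $x=(x_1,\dots,x_N)\in\R^{dN}$. The group $S_N$ permutes the electrons, and $\Psi$ is antisymmetric if $\Psi(\pi x)=\sgn(\pi)\Psi(x)$. Let $\F$ be $\R$ or $\C$. A multi-electron function $\phi(x_j;\{x_{\setminus j}\})$ is invariant under permutations of the electrons other than $j$. Giving $m\geq1$ such functions is the same as giving an equivariant map
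\[
\Phi:\R^{dN}\to(\F^m)^N,\qquad \Phi(x)_{jc}=\phi_c(x_j;\{x_{\setminus j}\}),\qquad \Phi(\pi x)=\pi\Phi(x).
\]
A \emph{readout} is an antisymmetric function $R$ on $(\F^m)^N$. It vanishes whenever two of its $N$ arguments coincide. We call $R$ \emph{universal} if every continuous antisymmetric $\Psi:\R^{dN}\to\F$ equals $R\circ\Phi$ on all of $\R^{dN}$ for some \emph{continuous} equivariant $\Phi$. In particular, $R$ does not depend on $\Psi$, and it sees $x$ only through $\Phi$.

The general pairwise Ansatz of \citet{pang} is
\begin{equation}\label{eq:pair}
\psi_{\rm pair}(x)=\prod_{i<j}a(x_i,x_j;\{x_{\setminus\{i,j\}}\}),
\end{equation}
where $a$ changes sign when its first two arguments are exchanged. Their main theorem concerns the choice $a=\phi(x_j;\{x_{\setminus j}\})-\phi(x_i;\{x_{\setminus i}\})$ with one real function $\phi$.

Let $\mathcal F_N\subset\R^{dN}$ be the set of configurations of distinct points. We use four published results.

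\begin{lemma}\label{lem:spine}
(Cell model; \citealp[Theorem 3.13]{bz}) The space $\mathcal F_N$ equivariantly deformation retracts onto a finite simplicial complex $Y_N\subset\mathcal F_N$ of dimension $(d-1)(N-1)$, on which $S_N$ acts simplicially and freely.
\end{lemma}

The action on the set of simplices is then free too, because a permutation that preserves a simplex fixes its barycenter.

\begin{lemma}\label{lem:lef}
(Lefschetz theorem; \citealp[Part II, Chapter 1]{gm}) Let $X$ be a smooth connected complex algebraic variety of dimension $n$. Let $\Pi$ be an algebraic map from $X$ to a projective space, with finite fibers and not necessarily proper. If $Z$ is the preimage of a generic hyperplane, then the pair $(X,Z)$ is $(n-1)$-connected.
\end{lemma}

\begin{lemma}\label{lem:af}
(Stein manifolds; \citealp{af}) A Stein manifold of complex dimension $n$ has no cohomology in degrees above $n$, with coefficients in any field.
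\end{lemma}

\begin{lemma}\label{lem:cohen}
(Cohen's theorem; see \citealp[Theorem 6.1]{blz}) Let $p$ be an odd prime, and let $G=\Z/p$ act cyclically on $\mathcal F_p$. The classifying map induces an injective, hence nonzero, map $H^j(BG;\Z/p)\to H^j(\mathcal F_p/G;\Z/p)$ for $0\le j\le(d-1)(p-1)$.
\end{lemma}

\section{Universal Antisymmetry with $d-1$ Functions}

We first reduce universality to the existence of one map that does not depend on the target. Put
\[
\widehat Y=Y_N\times\{\zeta\in\F:|\zeta|=1\},\qquad \pi(u,\zeta)=(\pi u,\sgn(\pi)\zeta).
\]

\begin{lemma}\label{lem:red}
(Reduction) Let $R:(\F^m)^N\to\F$ be a continuous readout with $R(tz)=t^DR(z)$ for all $t\ge0$ and some $D>0$. Suppose there is a continuous equivariant map $H:\widehat Y\to(\F^m)^N$ such that $R(H(u,\zeta))/\zeta$ is always a positive real number. Then $R$ is universal.
\end{lemma}

\begin{proof}
The function $R(H(u,\zeta))/\zeta$ is continuous and invariant. After dividing $H$ by its $D$-th root, we have $R(H(u,\zeta))=\zeta$. Let $\varrho:\mathcal F_N\to Y_N$ be the equivariant retraction. If $\Psi(x)\ne0$, then $x\in\mathcal F_N$, and we set
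\[
\Phi(x)=|\Psi(x)|^{1/D}\,H\bigl(\varrho(x),\Psi(x)/|\Psi(x)|\bigr).
\]
Otherwise we set $\Phi(x)=0$. This map is equivariant and satisfies $R\circ\Phi=\Psi$. It is continuous at the zeros of $\Psi$ because $H$ is bounded on the compact set $\widehat Y$.
\end{proof}

Scaling by a root of $|\Psi|$ follows \citet{hutter} and \citet{pang}. The new task is to construct $R$ and $H$. We begin by showing that a single product cannot serve.

\subsection{The Single Product of \citet{pang}}

The argument of \citet{pang} labels the electrons by the permutation that moves $x$ into a reference nodal cell. This permutation is not unique when a nontrivial permutation preserves the cell, and the resulting function need not be equivariant. The next statement extends the objection of \citet{sortlet} to arbitrary complex pair factors.

\begin{theorem}\label{thm:trap}
(Discontinuity) Let $d=3$ and $N=\binom{k+3}{3}$ with $k\ge1$. The fermionic ground state $\Psi^g$ of $-\nabla^2+|x|^2$ is not of the form \eqref{eq:pair} with a continuous complex-valued $a$. Nor is it any readout of one continuous complex-valued multi-electron function.
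\end{theorem}

\begin{proof}
Up to a constant, $\Psi^g(x)=e^{-|x|^2/2}\det[x_j^\alpha]$, where $\alpha$ runs over the multi-indices with $|\alpha|\le k$. Take a regular tetrahedron centered at the origin. Let $x$ list its $N$ points whose barycentric coordinates are multiples of $1/k$, with $x_1,x_2$ two of the vertices. These are the standard Lagrange interpolation nodes for polynomials of degree at most $k$, and so are their rotations. Hence $\Psi^g(Tx)\ne0$ for all $T\in SO(3)$.

Suppose a representation exists. Let $\gamma(T)$ be the $(1,2)$ factor of \eqref{eq:pair} at $Tx$ in the first case, and $\Phi(Tx)_1-\Phi(Tx)_2$ in the second. Then $\gamma:SO(3)\to\C\setminus\{0\}$ is continuous. Let $T_\theta$ be the rotation by $\theta$ full turns about the axis through $(x_1+x_2)/2$. The half-turn $T_{1/2}$ exchanges $x_1,x_2$ and permutes the other points, so $\gamma(T_{\theta+1/2})=-\gamma(T_\theta)$. The loop $\gamma(T_\theta)$, $0\le\theta\le1$, therefore has odd winding number. This is impossible, since $SO(3)$ has finite fundamental group.
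\end{proof}

\subsection{Achieving Universality with a Polynomial Readout}

Let $m=d-1$. For $z\in(\C^m)^N$, define the power sums
\[
P_{cr}(z)=\sum_{i=1}^N z_{ic}^{\,r}\quad(1\le c\le m,\ 1\le r\le N),\qquad s(z)=P_{11}(z)=\sum_{i=1}^N z_{i1}.
\]
For $d\ge3$, take $K=mN$ linear forms $\ell_1,\dots,\ell_K$ on $\C^m$ and constants $\omega_{kcr}\in\C$. The \textbf{polynomial readout} is
\begin{equation}\label{eq:poly}
R_{\rm poly}(z)=\sum_{k=1}^K\Bigl(\sum_{c,r}\omega_{kcr}\,s(z)^{N-r}P_{cr}(z)\Bigr)\Delta_k(z),
\qquad \Delta_k(z)=\prod_{i<j}\ell_k(z_j-z_i).
\end{equation}
For $d=2$, we take $R_{\rm poly}=s\Delta$ with $\Delta(z)=\prod_{i<j}(z_j-z_i)$. In both cases $R_{\rm poly}$ is a homogeneous antisymmetric polynomial.

\begin{theorem}\label{thm:poly}
(Continuous universality) Let $d,N\ge2$. For almost every choice of the $\ell_k$, and then almost every $\omega$, the readout $R_{\rm poly}$ is universal. Thus every continuous antisymmetric $\Psi:\R^{dN}\to\C$ is exactly $R_{\rm poly}$ applied to $d-1$ continuous complex-valued multi-electron functions.
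\end{theorem}

\begin{proof}
Write $R=R_{\rm poly}$. For $d=2$, identify $\R^2$ with $\C$, so that $\Delta$ has no zero on $\mathcal F_N$, as in \citet{fu}. The map
\[
H(u,\zeta)_j=u_j-\frac{s(u)}N+\frac{\zeta}{N\Delta(u)}
\]
is equivariant and has $R(H(u,\zeta))=\zeta$, so Lemma~\ref{lem:red} applies.

Now let $d\ge3$. We will move $Y_N$ into the smooth part of the \emph{zero} set of $R$, from which every small value of $R$ can be reached. Let
\[
X=\{z\in(\C^m)^N:\ s(z)=1,\ z_i\ne z_j\text{ for }i\ne j\}.
\]
This is a nonempty Zariski open subset of an affine space of dimension $mN-1$, so it is smooth and connected.

\emph{Step 1: the $\Delta_k$ have no common zero on $X$.} We use the dimension count of \citet{ye} over $\C$. Fix pairs $i_k<j_k$ for $k=1,\dots,K$. The tuples $(z,\ell_1,\dots,\ell_K)$ with $z\in X$ and $\ell_k(z_{j_k}-z_{i_k})=0$ for all $k$ form a complex manifold of dimension
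\[
mN-1+K(m-1)=Km-1.
\]
Its projection to the $Km$-dimensional space of forms has measure zero. There are finitely many choices of pairs, and we fix the $\ell_k$ outside all these projections.

\emph{Step 2: the zero set is smooth and highly connected relative to $X$.} Since $P_{11}=1$ on $X$, Step 1 shows that
\[
\Pi(z)=[\Delta_k(z)P_{cr}(z)]_{k,c,r}
\]
is a well-defined map from $X$ to a projective space. The point $\Pi(z)$ determines every $P_{cr}(z)$, as the ratio of its coordinates $(k,c,r)$ and $(k,1,1)$ for a $k$ where the latter is nonzero. By Newton's identities, it determines each multiset $\{z_{1c},\dots,z_{Nc}\}$. So $\Pi$ has finite fibers.

The $S_N$-invariant set $Z=\{z\in X:R(z)=0\}$ is the preimage of the hyperplane with coefficients $\omega$. By Lemma~\ref{lem:lef}, the pair $(X,Z)$ is $(mN-2)$-connected for almost every $\omega$. Moreover, $(z,\omega)\mapsto R(z)$ is a submersion, because its derivative in $\omega$ never vanishes for $z\in X$. By parametric transversality, $0$ is a regular value of $R|_X$ for almost every $\omega$. Fix $\omega$ with both properties.

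\emph{Step 3: there is an equivariant map $h:Y_N\to Z$.} Apply a real-linear injection $\R^d\to\C^{d-1}$ to each electron, and translate all first coordinates equally so that $s=1$. This gives a continuous equivariant map $\iota:Y_N\to X$. Since $m\ge2$,
\[
\dim Y_N=m(N-1)\le mN-2.
\]
We construct an equivariant homotopy from $\iota$ to a map into $Z$, by induction over the skeleta. Suppose it is given on the boundary of a simplex $\sigma$. As $(X,Z)$ is $(\dim\sigma)$-connected, it extends to a homotopy on $\sigma$ that starts at $\iota$ and ends in $Z$. We do this for one simplex in each orbit and transport the result by the free action. Let $h$ be the end of the homotopy.

\emph{Step 4: leaving the zero set.} For $u\in Y_N$, let $\nu(u)$ be the vector of least norm in $\ker s$ with $dR_{h(u)}(\nu(u))=1$. It exists and is continuous in $u$ because $0$ is a regular value. Permutations are unitary, preserve $\ker s$, and satisfy $dR_{\pi z}(\pi v)=\sgn(\pi)\,dR_z(v)$. Hence
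\[
\nu(\pi u)=\sgn(\pi)\,\pi\nu(u).
\]
Consider the polynomials $g_u(t)=R(h(u)+t\nu(u))$. By compactness, $|g_u(t)-t|\le C|t|^2$ for $|t|\le1$, with $C$ independent of $u$. Choose $0<\varepsilon<1/2$ with $4C\varepsilon<1$. For $|t|=2\varepsilon$ and $|\zeta|=1$,
\[
|g_u(t)-t|<\varepsilon\le|t-\varepsilon\zeta|.
\]
By Rouch\'e's theorem, $g_u(t)=\varepsilon\zeta$ has exactly one root $t(u,\zeta)$ in $|t|<2\varepsilon$. The root is simple, so it is continuous in $(u,\zeta)$. We have $g_{\pi u}(\sgn(\pi)t)=\sgn(\pi)g_u(t)$, and uniqueness gives
\[
t(\pi u,\sgn(\pi)\zeta)=\sgn(\pi)\,t(u,\zeta).
\]
Therefore $H(u,\zeta)=h(u)+t(u,\zeta)\nu(u)$ is equivariant and satisfies $R(H(u,\zeta))=\varepsilon\zeta$. Lemma~\ref{lem:red} completes the proof.
\end{proof}

\noindent\textbf{Connection with FermiNet.} Each $\Delta_k$ is a Vandermonde determinant, and its symmetric coefficient can be absorbed into one row. So \eqref{eq:poly} is a FermiNet ensemble whose orbitals are all fixed polynomials in the values of the same $d-1$ learned functions.

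\medskip
\noindent\textbf{Computational complexity.} A product $\prod_{i<j}(b_j-b_i)$ takes $O(N\log^2N)$ operations by fast polynomial arithmetic. Form the binary product tree of the factors $T-b_i$. Then pass down to each node the product of all factors to its left, reduced modulo the polynomial of that node. Leaf $j$ receives $\prod_{i<j}(b_j-b_i)$. The other parts of \eqref{eq:poly} take $O(d^2N^2)$ operations, for a total of $O(dN^2\log^2N+d^2N^2)$. For $d=2$ the total is $O(N\log^2N)$.

\subsection{Achieving Universality at $O(N\log N)$ Cost}

We now consider real targets, as \citet{pang} do, and allow readouts that are not polynomial. Let $d\ge3$. We use $m=2d-2$ real functions, which is the same amount of data as $d-1$ complex ones. Put
\[
n=mN,\qquad \eta=\frac1{4(n+1)},\qquad \lambda=\frac4\eta .
\]
For $y\in(\R^m)^N$ and $t\in\R$, label electron $i$ by its cell in a shifted grid,
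\[
L_i(y,t)=(\lfloor y_{i1}+t\rfloor,\dots,\lfloor y_{im}+t\rfloor)\in\Z^m.
\]
Let $\delta(y,t)$ be the least distance to $\Z$ among the $n+1$ numbers $t$ and $y_{ic}+t$. Let $\lex(v)$ be the sign of the first nonzero entry of $v$, with $\lex(0)=0$. Define
\[
\Theta(y,t)=(-1)^{\lfloor t\rfloor}\min\Bigl\{1,\frac{\delta(y,t)}\eta\Bigr\}\prod_{i<j}\lex\bigl(L_j(y,t)-L_i(y,t)\bigr).
\]
This function is antisymmetric in $y$, is bounded by $1$ in absolute value, and satisfies $\Theta(y,t+1)=-\Theta(y,t)$. It is continuous, because the floors are locally constant where $\delta>0$ and $|\Theta|\le\delta/\eta$.

With $s(y)=\sum_iy_{i1}$ as before, the \textbf{voting readout} is
\begin{equation}\label{eq:vote}
R_{\rm vote}(y)=s(y)\,Q\bigl(y/s(y)\bigr),\qquad Q(y)=\sum_{i=1}^N\sum_{c=1}^m\Theta(y,\lambda y_{ic}),
\end{equation}
and $R_{\rm vote}(y)=0$ when $s(y)=0$. It is antisymmetric and homogeneous of degree one, and it is continuous because $Q$ is bounded. In words, each coordinate selects a grid shift through its fine-scale position and casts the resulting sign as a vote.

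\begin{theorem}\label{thm:vote}
(Fast continuous universality) For $d\ge3$ and $N\ge2$, every continuous antisymmetric $\Psi:\R^{dN}\to\R$ is exactly $R_{\rm vote}$ applied to $2d-2$ continuous real-valued multi-electron functions. The readout can be evaluated with $O(d^2N\log N)$ arithmetic, comparison and floor operations.
\end{theorem}

The proof pushes $\widehat Y$ into low-dimensional skeleta of grids, a classical device in dimension theory and in the Federer--Fleming deformation theorem. Here it ensures that fewer than half of the votes are wrong at any point.

\begin{proof}
\emph{Step 1: good shifts exist.} Suppose $\|y_i-y_j\|_\infty\ge1$ for all $i\ne j$, and let $\zeta\in\{\pm1\}$. We claim that some $t$ satisfies
\begin{equation}\label{eq:good}
\Theta(y',t')=\zeta\qquad\text{whenever }\|y'-y\|_\infty\le\eta\text{ and }t'\in t+2\Z .
\end{equation}
The $n+1$ points $0$ and $-y_{ic}$ leave a gap of length at least $4\eta$ in $\R/\Z$. Its midpoint $t$ has $\delta(y,t)\ge2\eta$. The labels $L_i(y,t)$ are distinct, because the $y_i$ are separated. For $y'$ as in \eqref{eq:good}, the labels are unchanged and $\delta(y',t)\ge\eta$. So $\Theta(y',t)$ is a constant $\pm1$. Replacing $t$ by $t+1$ if necessary proves the claim.

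\emph{Step 2: a grid for each simplex.} Pad the coordinates of each electron with zeros, dilate by a large constant, and translate all first coordinates equally. Since $Y_N$ is compact, this gives a continuous equivariant map $\iota:\widehat Y\to\{s=1\}$, independent of $\zeta$, whose values are separated as in Step 1. Subdivide $\widehat Y=Y_N\times\{\pm1\}$ barycentrically until the image of each simplex has sup-norm diameter at most $\eta/2$.

For each vertex $v=(u,\zeta)$, choose $t_v$ satisfying \eqref{eq:good} for $y=\iota(v)$. By the antisymmetry of $\Theta$, we may use the same $t_v$ throughout each orbit. The progression $E_v=(t_v+2\Z)/\lambda$ has spacing $\eta/2$. Let $B_v\subset\R^n$ be the smallest closed box that contains $\iota(v)$ and whose coordinate intervals, possibly degenerate, have endpoints in $E_v$.

For a simplex $\sigma$, let $E_\sigma=\bigcup_{v\in\sigma}E_v$, and let $B_\sigma$ be the smallest box containing $B_v$ for every vertex $v$ of $\sigma$. Each point of $B_\sigma$ is within $\eta$ of each such $\iota(v)$. If $\zeta$ is the common sign of these vertices, then \eqref{eq:good} gives
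\begin{equation}\label{eq:right}
y\in B_\sigma\ \text{ and }\ y_{ic}\in E_\sigma\quad\Longrightarrow\quad\Theta(y,\lambda y_{ic})=\zeta .
\end{equation}

\emph{Step 3: construction of $H$.} The polytope $B_\sigma\cap\{s=1\}$ is nonempty and convex. The hyperplanes $y_{ic}=e$, for $e\in E_\sigma$, divide it into a finite polyhedral complex. Let $C_\sigma$ be the $j$-skeleton of this complex, where $j=\dim\sigma$. As the $j$-skeleton of a contractible complex, $C_\sigma$ is nonempty and $(j-1)$-connected. Also $C_{\pi\sigma}=\pi C_\sigma$.

If $\tau$ is a face of $\sigma$, then $B_\tau\subset B_\sigma$ and $E_\tau\subset E_\sigma$. Each cell for $\tau$ is thus a union of cells for $\sigma$ of no larger dimension, so $C_\tau\subset C_\sigma$.

We now define a continuous equivariant $H$ on $\widehat Y$, with $H(\sigma)\subset C_\sigma$, by induction over the skeleta. The map already defined on $\partial\sigma$ takes values in $C_\sigma$, and it extends over $\sigma$ by $(j-1)$-connectivity. We extend over one simplex in each orbit and transport by the free action.

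\emph{Step 4: counting votes.} Let $y\in C_\sigma$ have exactly $b$ coordinates outside $E_\sigma$. Then $y$ is in the relative interior of a $b$-dimensional grid cell, which meets $\{s=1\}$ in dimension at least $b-1$. Every cell of the complex that contains $y$ contains this intersection. Hence $b\le\dim\sigma+1\le(d-1)(N-1)+1$. By \eqref{eq:right} and $|\Theta|\le1$,
\[
\zeta R_{\rm vote}(y)=\zeta Q(y)\ \ge\ n-2b\ \ge\ 2(d-1)N-2(d-1)(N-1)-2=2d-4>0 .
\]
Lemma~\ref{lem:red} now gives universality.

\emph{Step 5: cost.} We must evaluate $\Theta(y,\cdot)$ at $n$ arguments. The pairwise product in $\Theta$ is $1$-periodic in $t$. It is zero if two labels coincide, and otherwise it is the sign of the permutation that sorts the labels lexicographically. As $t$ runs through $[0,1)$, each of the $n$ floors jumps at most once. Sort these jump times together with the fractional parts of the arguments. This also yields $\delta$ at each argument.

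Sweep through the sorted list, keeping the pairs $(L_i,i)$ in a balanced search tree with subtree sizes. The initial order and sign are found by merge sort. A jump moves one pair from a rank $r$ to a rank $r'$, which multiplies the sign by $(-1)^{r-r'}$. Inspecting its old and new neighbors updates the number of adjacent equal labels. Each jump costs $O(m\log N)$, so the total is $O(n\log n+nm\log N)=O(d^2N\log N)$.
\end{proof}

\subsection{Optimality for Ground States}

We finally show that restricting the targets to ground states does not allow fewer functions. Here a ground state is a lowest antisymmetric eigenfunction of $-\nabla^2+V$, where $V$ is a smooth symmetric potential on $\R^{dN}$ that tends to infinity. Call a nonempty compact connected set $M\subset\R^{dN}$ \emph{admissible} if every $\pi$ with $\pi M\cap M\ne\emptyset$ is even and satisfies $\pi M=M$.

\begin{lemma}\label{lem:well}
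(Deep wells) For every admissible $M$, there is a nondegenerate ground state with no zero on $M$.
\end{lemma}

\begin{proof}
Take a smooth symmetric function that is $0$ on $\bigcup_\pi\pi M$ and $1$ outside a small neighborhood of that set. Choose a regular value in $(0,1)$, and let $\Omega$ be the component of its open sublevel set that contains $M$. Then $\Omega$ is a bounded smooth domain preserved by the stabilizer of $M$. If the neighborhood is small enough, the domains around distinct sets $\pi M$ have disjoint closures. Put $U=\bigcup_\pi\pi\Omega$, choose a bounded smooth symmetric $w\ge0$ with zero set $\overline U$, and let $V_\kappa=|x|^2+\kappa w$.

Let $\mu$ and $\chi>0$ be the first Dirichlet eigenvalue and eigenfunction of $-\nabla^2+|x|^2$ on $\Omega$. Since $\mu$ is simple, $\chi$ is invariant under the stabilizer of $M$. That group consists of even permutations, so $\chi$ extends to an antisymmetric function supported in $\overline U$. The ground-state energy for $V_\kappa$ is therefore at most $\mu$.

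Suppose that, along a sequence $\kappa\to\infty$, there are normalized ground states $\Psi_\kappa$ that each vanish somewhere on $M$. They satisfy
\[
\int|\nabla\Psi_\kappa|^2+|x|^2|\Psi_\kappa|^2+\kappa w|\Psi_\kappa|^2\le\mu .
\]
A subsequence converges weakly in $H^1$ and strongly in $L^2$. The limit is normalized and antisymmetric, lies in $H^1_0(U)$, and has energy at most $\mu$. On $\Omega$ it is therefore a nonzero multiple of $\chi$. Inside $\Omega$, the $\Psi_\kappa$ solve the eigenvalue equation for $-\nabla^2+|x|^2$ with eigenvalues in $[0,\mu]$. Interior elliptic estimates make the convergence uniform on $M$, which contradicts $\chi>0$.

So for large $\kappa$ no ground state vanishes anywhere on $M$. The ground state is then nondegenerate, since a two-dimensional eigenspace contains a nonzero function vanishing at any prescribed point.
\end{proof}

\begin{theorem}\label{thm:low}
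(Lower bounds) In each case below, there are a nondegenerate ground state $\Psi^g$ and a compact set $M$ such that $\Psi^g$ has no zero on $M$, while $R\circ\Phi$ has a zero on $M$ for every continuous equivariant $\Phi$ and every $R$ of the stated kind.
\begin{enumerate}
\item[(a)] $N\ge4$, and $R$ is any readout on $(\R^m)^N$ with $m<d$.
\item[(b)] $N\ge N_0(d)$, and $R$ is any holomorphic readout on $(\C^m)^N$ with $m<d-1$. One can take $N_0(d)=2^{O(d^2)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:well}, it suffices to find an admissible $M$ on which every such $R\circ\Phi$ has a zero.

(a) Fix $c_1,\dots,c_{N-2}\in\R^d$ at mutual distances greater than $2$. Let $M$ consist of the configurations
\[
x(u)=(c_1+u,\ c_1-u,\ c_2+u,\ c_2-u,\ c_3,\dots,c_{N-2}),\qquad u\in S^{d-1}.
\]
Only the identity and $(12)(34)$ map a point of $M$ into $M$, and $(12)(34)x(u)=x(-u)$. So $M$ is admissible. The map $u\mapsto\Phi(x(u))_1-\Phi(x(u))_2\in\R^m$ is continuous and odd. Since $m<d$, it has a zero by the Borsuk--Ulam theorem, and $R\circ\Phi$ vanishes there.

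(b) We may assume $d\ge3$. Let $p$ be the least prime with $p\geq d$, so that $p$ is odd and $p<2d$. Put
\[
J=dp+1,\qquad L=2^J,\qquad N_0(d)=(d-1)^2(L+p)+1,\qquad q=\lfloor(N-L)/p\rfloor .
\]
We arrange $q$ clusters of $p$ electrons, and let $L$ further electrons record their total parity.

By \citet[Lemma 1]{ye}, there is a continuous antisymmetric map $f_0:Y_p\to\R^J\setminus\{0\}$, whose components are pairwise products along generic directions. For $v\in\R^J$, let $\Gamma(v)$ be Clifford multiplication on the exterior algebra $\bigwedge\R^J\cong\R^L$, that is, the sum of exterior and interior multiplication by $v$. It is linear in $v$, and $\Gamma(v)^2=|v|^2I$. For $u=(u_1,\dots,u_q)\in Y_p^q$, set
\[
f(u)=\Gamma(f_0(u_1))\cdots\Gamma(f_0(u_q))\,1\ \in\ \R^L\setminus\{0\}.
\]
Then $f(\pi u)=\sgn(\pi)f(u)$ for $\pi\in S_p^q$.

Choose disjoint balls in $\R^d$, one for each cluster and one for each remaining electron, and choose a small $\varepsilon>0$. Define a configuration $x(u)$, with every electron inside its ball, as follows. Cluster $k$ is $\varepsilon u_k$, translated by the center of its ball. For $1\le l\le L$, the $l$-th remaining electron is displaced from its center by $\varepsilon f(u)_l$ along the first axis. Any other electrons sit at their centers.

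The set $M=x(Y_p^q)$ is compact and connected. If $\pi x(u)=x(u')$, then $\pi\in S_p^q$, $u'=\pi u$ and $f(u')=f(u)$, so $\pi$ is even. Conversely, every even $\pi\in S_p^q$ satisfies $\pi x(u)=x(\pi u)$. Thus $M$ is admissible. Since $p$-cycles are even, $u\mapsto x(u)$ is equivariant for $G=(\Z/p)^q$.

Suppose $R\circ\Phi$ has no zero on $M$. Then $u\mapsto\Phi(x(u))$ is a $G$-map from $Y_p^q$ to $W=\{R\ne0\}\subset\C^{mN}$. The action on $W$ is free, because $R$ vanishes at collisions. The function $|z|^2+|R(z)|^{-2}$ is an invariant strictly plurisubharmonic exhaustion of $W$, so $W/G$ is a Stein manifold of dimension $mN$. With coefficients in $\Z/p$, the classifying map of the covering $Y_p^q\to Y_p^q/G$ induces the composite
\[
H^j(BG)\longrightarrow H^j(W/G)\longrightarrow H^j(Y_p^q/G).
\]
By Lemmas~\ref{lem:spine} and~\ref{lem:cohen} and the K\"unneth formula, this composite is nonzero for $j=q(d-1)(p-1)$. Lemma~\ref{lem:af} then forces
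\[
mN\ \ge\ q(d-1)(p-1)\ \ge\ (N-L-p)\frac{(d-1)^2}{d}\ >\ (d-2)N .
\]
The second inequality uses $qp\ge N-L-p$ and $p\ge d$. The third is equivalent to $N>(d-1)^2(L+p)$. Hence $m\ge d-1$, a contradiction.
\end{proof}

Because the obstruction is a zero on a compact set, it also rules out uniform approximation. It survives multiplying by a Jastrow factor and taking real parts. Part (b) covers every polynomial readout, whatever its degree or cost. Combining Theorems~\ref{thm:poly} and~\ref{thm:low} gives the exact count.

\begin{corollary}
(Optimal number of functions) For $d\in\{2,3\}$ and $N\ge4$, the least $m$ for which $(\C^m)^N$ has a universal readout is $d-1$. For every $d\ge2$ and $N\ge N_0(d)$, the least $m$ for which it has a universal holomorphic readout is $d-1$. Both values are unchanged if only ground states must be represented.
\end{corollary}

\section{Conclusion}

Although a single pairwise product is not continuously universal, the goals of \citet{pang} can all be met, and for every continuous antisymmetric target. In three dimensions, two complex-valued multi-electron functions are sufficient and, for $N\ge4$, necessary. The readout can be a fixed polynomial or, for real targets, a continuous function computed in $O(N\log N)$ operations.

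These results concern representation only. They make the number of output functions independent of $N$, but each function is still evaluated at all $N$ electrons, and we give no bound on the size of the network that learns it. The voting readout is oscillatory and not everywhere differentiable, and we have not tested either readout numerically. The potentials in Theorem~\ref{thm:low} are general $N$-body potentials, whereas Theorem~\ref{thm:trap} gives the three-dimensional lower bound for closed shells of the harmonic trap. Finally, when \emph{real} functions are counted and $N\ge4$, our bounds place the minimum between $d$ and $2d-2$. We do not know whether three real functions suffice in three dimensions.

\end{document}
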